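\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hess}{\operatorname{Hess}}

\begin{document}

\title[Inf-convolution and curvature of both signs]{Inf-convolution of convex functions on Riemannian manifolds with curvature of both signs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Azagra and Ferrera proved that inf-convolution regularizes convex functions on manifolds of nonpositive curvature, and conjectured that convexity is not preserved without this hypothesis. We disprove the conjecture, even for manifolds that carry a strictly convex function. For each $n\geq3$, an explicit complete metric on $\R\times S^{n-1}$ has positively curved planes at every point, yet the inf-convolutions of all its convex functions are convex and $C^1$. Among the complete finite-dimensional manifolds with a strictly convex function, we characterize those on which convexity is preserved. In this class we prove the conjecture for surfaces, for normal covers of manifolds of finite volume, and whenever some real-valued convex function has a unique minimizer.
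\end{abstract}

\maketitle

\section{Introduction and main results}

The convex functions that one meets in Riemannian geometry are usually built from distances, and they are often not differentiable. Smoothing them without losing convexity is much harder than in $\R^n$. Greene and Wu \cite{GW1,GW2} did it for strictly convex functions by means of an integral convolution, the strict convexity being needed to absorb an error term. To deal with general convex functions, Azagra and Ferrera \cite{AF} turned to Moreau's formula \cite{Moreau}
$$
f_\lambda(x)=\inf_{y\in M}\Big\{f(y)+\frac1{2\lambda}d(x,y)^2\Big\},\qquad\lambda>0 .
$$
They showed that on a Cartan-Hadamard manifold $f_\lambda$ is convex and $C^1$ for every lower semicontinuous convex $f$ and every $\lambda$. On other complete finite-dimensional manifolds with sectional curvature $K\leq0$ they obtained the same conclusion for real-valued $f$, on bounded sets and for small $\lambda$. These results have since been used in the study of total curvature \cite{GS} and in complexity bounds for optimization \cite{CB}.

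Their proof rests on the joint convexity of $d$ near the diagonal of $M\times M$, which for complete finite-dimensional manifolds is equivalent to $K\leq0$. In \cite[Remark 16]{AF} they conjectured that this condition is necessary if $f\mapsto f_\lambda$ is to preserve convexity. The available evidence points that way. The squared distance to a short geodesic segment of the sphere is not convex (\cite[Example 22]{AF}; see also \cite[Appendix C]{MRP}). Nonexpansiveness of the projections onto small convex sets characterizes nonpositive curvature \cite{KR}. The later extension of the method to manifolds of bounded curvature \cite{AF2} yields convexity only when $K\leq0$. However, the indicator function of a short segment need not be convex along all geodesics of $M$, so local tests do not decide what happens to the functions that are convex on the whole manifold. The purpose of this paper is to decide it.

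All our manifolds are connected, complete, and of finite dimension at least two. We consider two properties.
\begin{itemize}
\item[$(C)$] For every convex $f:M\to\R$ and every $\lambda>0$, the function $f_\lambda$ is convex on $M$.
\item[$(C_0)$] For every convex $f:M\to\R$, each point has a neighborhood on which $f_\lambda$ is convex for a sequence of values of $\lambda$ tending to $0$.
\end{itemize}
Both hold trivially on a compact manifold, where real-valued convex functions are constant. To exclude examples of this kind we ask that $M$ carry a \emph{strictly convex function}, by which we always mean a $C^\infty$ function $\phi$ with positive definite Hessian. Convex functions are then plentiful, since every smooth compactly supported function becomes convex when a large multiple of $\phi$ is added to it. Our first result is that the conjecture fails even in this case (see Corollary \ref{main} below):

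\medskip
{\em For $n\geq3$, let $M=(1,\infty)\times S^{n-1}$ have the metric
\begin{equation}\label{metric}
\frac{dr^2}{1-r^2e^{1-r^2}}+r^2g_{S^{n-1}} .
\end{equation}
Then $M$ is complete, carries a strictly convex function, and has planes of positive curvature at every point. Nevertheless, $f_\lambda$ is convex and $C^1$ on $M$ for every $\lambda>0$ and every lower semicontinuous $f:M\to\R\cup\{+\infty\}$, $f\not\equiv+\infty$, that is convex along all geodesics.}
\medskip

This manifold is simply connected and not contractible, so it admits no complete metric of nonpositive curvature at all. The example works because geodesic loops confine the subgradients of all convex functions to a cone, and the positively curved planes avoid that cone.

Section 2 contains preliminary facts. In Section 3 we find the condition that replaces $K\leq0$ (see Theorem \ref{criterion}):

\medskip
{\em A manifold with a strictly convex function has property $(C)$ if and only if, for every subgradient $\xi$ of a real-valued convex function, all planes tangent to the geodesic $\exp(s\xi)$, $s\geq0$, have nonpositive curvature. In that case the functions $f_\lambda$ in $(C)$ are also $C^1$.}
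\medskip

In Section 4 we prove the conjecture in several natural situations (see Theorems \ref{minimizer} and \ref{rigid}):

\medskip
{\em If $M$ has property $(C_0)$ and some convex $f:M\to\R$ has exactly one minimizer, then $M$ is a Cartan-Hadamard manifold. If $M$ has property $(C)$ and a strictly convex function, then:
\begin{enumerate}
\item if $\dim M=2$, then $K\leq0$;
\item if the Ricci curvature is nonnegative, then $M$ is flat;
\item if $M$ is a normal Riemannian cover of a manifold of finite volume, then $M$ is a Cartan-Hadamard manifold.
\end{enumerate}}
\medskip

In Section 5 we determine how much positive curvature our construction allows (see Theorem \ref{warped}):

\medskip
{\em Let $n\geq3$, and let $w$ be a smooth function on $\R$ with $w'>0$ and $\inf w=1$. The metric $dt^2+w(t)^2g_N$ on $\R\times N$ has property $(C)$ for every $(n-1)$-dimensional $N$ of finite volume and curvature at most $1$ if and only if}
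$$
ww''\geq(w^2-1)\max\{1-w'^2,0\}.
$$

The metric \eqref{metric} is the case of equality. In Section 6 we apply these results to distance functions, and give two further families of manifolds with property $(C)$ and a strictly convex function. The first consists of metrics on $\R^n$, $n\geq3$, with some positive curvature. The second has positive scalar curvature and exists in every dimension $n\geq4$.

Several of our tools are classical. Curvature conditions imposed only on radial planes, and the Cartan-Hadamard type arguments that go with them, appear in \cite{Hermann,GW3}. The use of warped products to construct convex functions is due to Bishop and O'Neill \cite{BO}, and the use of recurrence to obstruct them is due to Yau \cite{Yau}.

\section{General properties}

We write $\pi:TM\to M$ for the projection and $\gamma_\xi(s)=\exp(s\xi)$. A function is convex if it is convex along every geodesic, minimizing or not. Let $\mathcal C(M)$ be the set of lower semicontinuous convex functions $f:M\to\R\cup\{+\infty\}$ that are not identically $+\infty$. A vector $\xi\in T_yM$ is a \emph{subgradient} of $f$, written $\xi\in\partial f(y)$, if $f(y)<+\infty$ and
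$$
f(\exp_yv)\geq f(y)+\langle\xi,v\rangle\quad\text{for all }v\in T_yM .
$$
By convexity along $\gamma_v$, it is enough that $f(\exp_ysv)\geq f(y)+s\langle\xi,v\rangle-o(s)$ as $s\to0^+$, for each $v$. We put $\partial f=\bigcup_y\partial f(y)\subset TM$.

For real-valued functions convexity is a local property. Real-valued convex functions are locally Lipschitz and have a subgradient at every point \cite{Bangert,AFL}. We will also use the elementary fact that a continuous function $h$ on an open interval is convex if for every $s$ there is a number $m$ with
\begin{equation}\label{test}
h(s+\tau)\geq h(s)+m\tau-o(\tau^2)\quad\text{as }\tau\to0 .
\end{equation}

The first lemma needs no assumption on curvature.

\begin{lem}\label{basic}
Let $f\in\mathcal C(M)$ and $f(o)<+\infty$.
\begin{enumerate}
\item There is $A\geq0$ with $f\geq-A(1+d(o,\cdot))$. Hence $f_\lambda$ is finite and continuous, the infimum defining $f_\lambda(x)$ is attained, and the minimizers stay bounded when $x$ does.
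\item Let $y$ be a minimizer for $f_\lambda(x)$, and let $\gamma:[0,\lambda]\to M$ be a minimizing geodesic from $y$ to $x$. Then $\gamma'(0)\in\partial f(y)$ and
$$
f_\lambda(\exp_xb)\leq f_\lambda(x)+\langle\gamma'(\lambda),b\rangle+O(|b|^2).
$$
\item The set $\partial f$ is closed in $TM$.
\item For each $p\in M$ there is $\delta>0$ with the following property. If $y\in B(p,\delta)$, $\xi\in\partial f(y)$ and $\lambda|\xi|<\delta$, then $y$ is the only minimizer for $f_\lambda(\exp\lambda\xi)$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $m$ be the minimum of $f$ on $\overline B(o,1)$. If $d(o,y)\geq1$, convexity along a minimizing geodesic gives $f(y)\geq f(o)-(f(o)-m)d(o,y)$. The rest follows because closed bounded sets are compact.

(2) For a curve $\sigma:[0,\lambda]\to M$ we have
\begin{equation}\label{energy}
f_\lambda(\sigma(\lambda))\leq f(\sigma(0))+\frac12\int_0^\lambda|\sigma'|^2,
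\end{equation}
with equality for $\sigma=\gamma$. Vary $\gamma$ so that $x$ stays fixed and the initial point is $\exp_ysv$. The first variation formula gives $f(\exp_ysv)\geq f(y)+s\langle\gamma'(0),v\rangle-O(s^2)$. Varying the other endpoint gives the second assertion.

(3) Let $\xi_k\in\partial f(y_k)$ converge to $\xi\in T_yM$. Since $f(y_k)\leq f(o)+|\xi_k|d(y_k,o)$, we have $f(y)<+\infty$. For small $v\in T_yM$ write $\exp_yv=\exp_{y_k}v_k$ with $v_k\to v$, and pass to the limit in the subgradient inequality using lower semicontinuity.

(4) Choose $\delta$ so that, for all $x\in B(p,6\delta)$, the injectivity radius at $x$ exceeds $6\delta$ and $d(x,\cdot)^2$ is strictly convex on $B(p,6\delta)$. Put $\ell=\lambda|\xi|$, $x=\exp\lambda\xi$ and $F=f+d(x,\cdot)^2/2\lambda$. Let $z=\exp_yv$ with $|v|=d(y,z)=r>0$. If $r>4\ell$, then
$$
F(z)\geq f(y)-\frac{\ell r}{\lambda}+\frac{(r-\ell)^2}{2\lambda}=F(y)+\frac{r(r-4\ell)}{2\lambda}>F(y).
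$$
If $r\leq4\ell$, strict convexity gives $d(x,z)^2/2\lambda>\ell^2/2\lambda-\langle\xi,v\rangle$. Adding the subgradient inequality, we again get $F(z)>F(y)$.
\end{proof}

Let $\kappa(\xi,v)=\langle R(v,\xi)\xi,v\rangle$, which is $|\xi\wedge v|^2$ times the curvature of the plane spanned by $\xi$ and $v$.

\begin{defn}
A vector $\xi\in T_pM$ is \emph{admissible} if $\kappa(\xi,v)\leq0$ for all $v\in T_pM$. A geodesic is \emph{admissible} if all its velocity vectors are.
\end{defn}

Since $d^2$ will not be smooth on our manifolds, we work with the energy of the geodesics close to a given one.

\begin{lem}\label{jacobi}
Let $\sigma:[0,1]\to M$ be an admissible geodesic from $y_0$ to $x_0$.
\begin{enumerate}
\item For every Jacobi field $J$ along $\sigma$, the function $\langle J,J'\rangle$ is nondecreasing and $|J|$ is convex.
\item The map $(\pi,\exp)$ is a diffeomorphism from a neighborhood $W$ of $\sigma'(0)$ in $TM$ onto a neighborhood of $(y_0,x_0)$.
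\item Let $u(y,x)$ be its inverse and $E=\frac12|u|^2$. Then $\nabla_yE=-u$ and $\nabla_xE=\gamma_u'(1)$. The Hessian $H$ of $E$ at $(y_0,x_0)$ is positive semidefinite, and
\begin{equation}\label{mixed}
2H\big((a,b),(a,0)\big)\geq|a|^2-|b|^2 .
\end{equation}
In particular, $E(\cdot,x)$ is strictly convex near $y_0$ for all $x$ near $x_0$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $\langle J,J'\rangle'=|J'|^2-\kappa(\sigma',J)\geq|J'|^2$. This gives (1) and excludes conjugate points, which gives (2). The gradients in (3) come from the first variation formula. Differentiating them, we find
$$
H\big((a,b),(a_1,b_1)\big)=\langle J'(1),b_1\rangle-\langle J'(0),a_1\rangle,
$$
where $J$ is the Jacobi field with $J(0)=a$ and $J(1)=b$. So $H\geq0$ by (1). The convexity of $|J|^2$ gives $|b|^2\geq|a|^2+2\langle J'(0),a\rangle$, which is \eqref{mixed}.
\end{proof}

Finally, recall that under a local homeomorphism of metric spaces two lifts of a path that agree at one time agree at all times. Moreover, a lift can be continued for as long as it stays in a compact set.

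\section{Preservation of convexity}

We first show that, for a given $f$, the only curvature that matters is the curvature along the geodesics generated by its subgradients. When $K\leq0$ the hypothesis below is automatic.

\begin{thm}\label{sufficient}
Let $f\in\mathcal C(M)$, and assume that $\gamma_\xi|_{[0,\infty)}$ is admissible for every $\xi\in\partial f$. Then, for every $\lambda>0$:
\begin{enumerate}
\item $f_\lambda$ is convex and $C^1$ on $M$, with locally Lipschitz gradient;
\item the infimum defining $f_\lambda(x)$ is attained at a single point, which is a $1$-Lipschitz function of $x$.
\end{enumerate}
\end{thm}

\begin{proof}
Define $\Phi_\lambda:\partial f\to M$ by $\Phi_\lambda(\xi)=\exp\lambda\xi$. It is onto by Lemma \ref{basic}(1) and (2). The main task is to show that it is injective.

\medskip
\noindent\emph{Step 1. The map $(\xi,\lambda)\mapsto(\Phi_\lambda(\xi),\lambda)$ is a local homeomorphism from $\partial f\times(0,\infty)$ to $M\times(0,\infty)$.}

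Fix $(\xi_0,\lambda_0)$ and apply Lemma \ref{jacobi} to $\sigma(s)=\exp(s\lambda_0\xi_0)$. Take a small convex ball $B$ about $y_0$ and an open neighborhood $U$ of $x_0$ such that $E(\cdot,x)$ is defined and strictly convex on $\overline B$ for $x\in U$. Then $\lambda f+E(\cdot,x)$ has a unique minimizer $y(x,\lambda)$ on $\overline B$. By uniqueness, compactness and lower semicontinuity, it depends continuously on $(x,\lambda)$.

A point $y\in B$ is this minimizer if and only if $u(y,x)/\lambda\in\partial f(y)$. In particular $y(x_0,\lambda_0)=y_0$. Consequently our map sends the open set
$$
\{(\xi,\lambda)\in\partial f\times(0,\infty):\ \lambda\xi\in W,\ \pi\xi\in B,\ \exp\lambda\xi\in U\}
$$
bijectively onto the open set $\{(x,\lambda):x\in U,\ y(x,\lambda)\in B\}$. The inverse is given by the continuous formula $\xi=u(y(x,\lambda),x)/\lambda$.

\medskip
\noindent\emph{Step 2. If $f(o)<+\infty$, then $\Phi_\lambda^{-1}(o)$ is a single point for every $\lambda$.}

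Let $\xi\in\partial f(y)$, $\Phi_\lambda(\xi)=o$ and $\ell=\lambda|\xi|$. Then $d(o,y)\leq\ell$ and
\begin{equation}\label{length}
f(o)\geq f(y)+\ell^2/\lambda\geq-A(1+\ell)+\ell^2/\lambda .
\end{equation}
As $\partial f$ is closed, the projection of $\{(\xi,\lambda):\Phi_\lambda(\xi)=o\}$ onto $(0,\infty)$ is therefore proper. It is a local homeomorphism by Step 1, so the number of points of $\Phi_\lambda^{-1}(o)$ does not depend on $\lambda$. By \eqref{length}, $\ell\to0$ uniformly as $\lambda\to0$. So for small $\lambda$ the point $y$ is determined by Lemma \ref{basic}(4), and $\lambda\xi$ is the unique short vector at $y$ with $\exp\lambda\xi=o$.

\medskip
\noindent\emph{Step 3. The map $\Phi_\lambda$ is a homeomorphism, and $\pi\circ\Phi_\lambda^{-1}$ is $1$-Lipschitz.}

Use the notation of Step 1, with $\lambda=\lambda_0$ fixed. Write $x=\exp_{x_0}b$ and $y=y(x,\lambda)=\exp_{y_0}a$, so that $a\to0$ as $b\to0$. Let $\widetilde E$ denote $E$ in these normal coordinates, and let $D_1$ be the derivative in the first variable. The subgradient inequalities at $y_0$ and at $y$, along the geodesic $\gamma_a$, read
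$$
\lambda f(y)-\lambda f(y_0)\geq-D_1\widetilde E(0,0)a,\qquad
\lambda f(y_0)-\lambda f(y)\geq D_1\widetilde E(a,b)a .
$$
Adding them gives $H((a,b),(a,0))\leq o(|a|^2+|b|^2)$. By \eqref{mixed},
\begin{equation}\label{nonexp}
|a|\leq(1+o(1))|b|\quad\text{as }b\to0 .
\end{equation}

Now let $\xi(s)$ be a lift under $\Phi_\lambda$ of a unit speed geodesic. Since $\xi_0$ was arbitrary, \eqref{nonexp} holds at every $s$, and so $\pi\xi(s)$ is $1$-Lipschitz. Locally $\lambda|\xi|=\sqrt{2E}$. This function has partial gradients of norm one if $\xi_0\neq0$, and equals $d$ if $\xi_0=0$. Hence $\lambda|\xi(s)|$ is $2$-Lipschitz. The lift thus stays in a compact subset of $\partial f$ on bounded intervals, so geodesic segments can always be lifted.

If $\Phi_\lambda(\xi)=\Phi_\lambda(\xi')=x$, lift a geodesic from $x$ to $o$, starting once at $\xi$ and once at $\xi'$. By Step 2 the two lifts end at the same point, so $\xi=\xi'$. This completes Step 3. Together with Lemma \ref{basic}(2) it proves assertion (2), and shows that $\gamma_\xi|_{[0,\lambda]}$ is minimizing for each $\xi\in\partial f$.

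\medskip
\noindent\emph{Step 4. Convexity and smoothness.}

With the same notation, we now know that $\lambda f_\lambda(x)=\lambda f(y)+E(y,x)$ for $x$ near $x_0$. We have $\lambda f(y)\geq\lambda f(y_0)+\langle\sigma'(0),a\rangle$. Since $H\geq0$, Taylor's formula gives
$$
E(y,x)\geq E(y_0,x_0)-\langle\sigma'(0),a\rangle+\langle\sigma'(1),b\rangle-o(|a|^2+|b|^2).
$$
Adding these inequalities and using \eqref{nonexp}, we obtain
$$
\lambda f_\lambda(\exp_{x_0}b)\geq\lambda f_\lambda(x_0)+\langle\sigma'(1),b\rangle-o(|b|^2).
$$
As $x_0$ is arbitrary, $f_\lambda$ is convex by \eqref{test}. The upper bound in Lemma \ref{basic}(2) shows that it is differentiable. Near $x_0$ its gradient is $\lambda^{-1}(\nabla_xE)(y(x,\lambda),x)$, which is locally Lipschitz.
\end{proof}

For the converse we need globally convex functions that detect positive curvature. We obtain them by flattening a given function near one point.

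\begin{prop}\label{necessary}
Let $f:M\to\R$ be convex and $\xi\in T_pM$. Suppose that, for some $m>0$ and all small $v\in T_pM$,
$$
f(\exp_pv)\geq f(p)+\langle\xi,v\rangle+m|v|^2 .
$$
If $M$ has property $(C_0)$, then $\xi$ is admissible.
\end{prop}

\begin{proof}
Near $p$ put $r=d(p,\cdot)$ and $l(\exp_pv)=\langle\xi,v\rangle$. The Hessian of $l$ vanishes at $p$, so $\Hess l\geq-Cr$ near $p$ for some $C>0$. Also $r^3$ is $C^2$, and $\Hess r^3\geq3r\Hess(r^2/2)\geq r$ near $p$. Hence $q=f(p)+l+Cr^3$ is convex near $p$, and $q\leq f-\frac m2r^2$ on a small ball $\overline B(p,\rho)$.

For $0<\varepsilon<m\rho^2/2$ let $g=\max\{q,f-\varepsilon\}$ on this ball and $g=f-\varepsilon$ outside it. The two formulas agree near the boundary of the ball, so $g$ is convex on $M$. Moreover $g=q$ near $p$, and $\xi\in\partial g(p)$.

Suppose that $\kappa(\xi,e)>0$ for a unit vector $e$. Let $V$ be the parallel field along $\gamma=\gamma_\xi$ with $V(0)=e$. Put $\sigma_s(t)=\exp_{\gamma(t)}sV(t)$ and $I(s)=\frac12\int_0^\lambda|\sigma_s'|^2$. For all small $\lambda$, the second variation formula gives
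\begin{equation}\label{second}
I''(0)=-\int_0^\lambda\kappa(\gamma',V)\,dt<0 .
\end{equation}
By \eqref{energy}, for small $s$,
$$
g_\lambda(\sigma_s(\lambda))\leq f(p)+s\langle\xi,e\rangle+C|s|^3+I(s).
$$
By Lemma \ref{basic}(4), equality holds at $s=0$ when $\lambda$ is small. So $g_\lambda$ is not convex along the geodesic $s\mapsto\sigma_s(\lambda)$ on any interval about $0$. Since $\gamma(\lambda)\to p$ as $\lambda\to0$, this contradicts $(C_0)$.
\end{proof}

\begin{rem}\label{diagonal}
By \eqref{second}, $d^2$ is not convex along $s\mapsto(\sigma_s(0),\sigma_s(\lambda))$. Thus, if some plane at $p$ has positive curvature, $d$ is not convex on any neighborhood of $(p,p)$.
\end{rem}

\begin{cor}\label{pointwise}
If $M$ has property $(C_0)$ and a strictly convex function $\phi$, then every subgradient of a convex function $f:M\to\R$ is admissible.
\end{cor}

\begin{proof}
If $\xi\in\partial f(p)$, apply Proposition \ref{necessary} to $f+\varepsilon\phi$ and $\xi+\varepsilon\nabla\phi(p)$, and let $\varepsilon\to0$.
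\end{proof}

Under property $(C)$ this information propagates along geodesics. Let $G\subset TM$ be the set of all gradient vectors of strictly convex functions on $M$.

\begin{lem}\label{flow}
The set $G$ is open, and it is invariant under isometries and under multiplication by positive numbers. If $M$ has property $(C)$ and $\xi\in G$, then $\gamma_\xi|_{[0,\infty)}$ is minimizing and admissible, and $\gamma_\xi'(s)\in G$ for all $s\geq0$.
\end{lem}

\begin{proof}
Let $g$ be strictly convex, and let $\chi_i$ be smooth compactly supported functions that form a coordinate system near $p$. The functions $g+\sum a_i\chi_i$ are strictly convex for small $a_i$, and their gradients fill a neighborhood of $\nabla g(p)$ in $TM$. So $G$ is open. The invariance is clear.

Assume $(C)$, and put $\Psi_\lambda(z)=\exp(\lambda\nabla g(z))$. The convex function $g_\lambda$ has a subgradient at each $x$. By Lemma \ref{basic}(2) it is therefore differentiable, and $\nabla g_\lambda(x)=\gamma'(\lambda)$ for every geodesic $\gamma$ as in that lemma. Hence the minimizer $y(x)$ for $g_\lambda(x)$ is unique, and so it is continuous in $x$. It satisfies $\Psi_\lambda(y(x))=x$. The image of the injective map $y$ is open by invariance of domain. It is closed because it equals $\{z:y(\Psi_\lambda(z))=z\}$. Thus $y$ is onto. It follows that each geodesic $s\mapsto\Psi_s(z)$, $s\geq0$, is minimizing, and that
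\begin{equation}\label{char}
\nabla g_s(\Psi_s(z))=\partial_s\Psi_s(z)\qquad(s>0,\ z\in M).
\end{equation}

Fix $z$ and consider the Jacobi fields $J_a(s)=d\Psi_s(z)a$. The quadratic form $Q_s(a)=\langle J_a(s),J_a'(s)\rangle$ equals $\Hess g(a,a)$ at $s=0$. Let $[0,T)$ be the maximal interval on which it is positive definite. For $0<s<T$ the map $d\Psi_s(z)$ is invertible. By \eqref{char}, $g_s$ is then smooth near $\Psi_s(z)$, with $\Hess g_s(J_a,J_a)=Q_s(a)$. Proposition \ref{necessary}, applied to $g_s$, shows that $\partial_s\Psi_s(z)$ is admissible. By Lemma \ref{jacobi}(1), $Q_s$ is nondecreasing on $[0,T)$, and so $T=\infty$. As $z$ is arbitrary, every $g_s$ is strictly convex, and the lemma follows from \eqref{char}.
\end{proof}

\begin{thm}\label{criterion}
Let $M$ carry a strictly convex function. The following are equivalent.
\begin{enumerate}
\item $M$ has property $(C)$.
\item For every convex $f:M\to\R$ and every $\xi\in\partial f$, the geodesic $\gamma_\xi|_{[0,\infty)}$ is admissible.
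\item The conclusions of Theorem \ref{sufficient} hold for every convex $f:M\to\R$.
\end{enumerate}
\end{thm}

\begin{proof}
Only $(1)\Rightarrow(2)$ remains to be shown. The condition on $\xi$ in (2) is closed, so by Lemma \ref{flow} it suffices to prove that each $\xi\in\partial f(p)$ lies in $\overline G$.

We use the following case of the approximation theorem of Greene and Wu \cite{GW1,GW2}: the sum of a real-valued convex function and a strictly convex function is a uniform limit on $M$ of $C^\infty$ strictly convex functions. Applied to $f+\phi/k$, with $\phi$ strictly convex, it provides strictly convex functions $g_k$ that converge to $f$ locally uniformly. Let $v_k$ minimize $g_k(\exp_pv)-\langle\xi,v\rangle+|v|^2$ on a small closed ball about $0\in T_pM$. The limit function has $0$ as its only minimizer, so $v_k\to0$. For large $k$ the derivative at $v_k$ vanishes, which gives $\nabla g_k(\exp_pv_k)\to\xi$.
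\end{proof}

\section{When is nonpositive curvature necessary?}

Near a nondegenerate minimum the gradient of a function points in every direction, so Proposition \ref{necessary} controls all planes there. The next proof spreads this information over the whole manifold. No strictly convex function is assumed.

\begin{thm}\label{minimizer}
$M$ is a Cartan-Hadamard manifold if and only if it has property $(C_0)$ and carries a convex function $f:M\to\R$ with exactly one minimizer.
\end{thm}

\begin{proof}
A Cartan-Hadamard manifold has property $(C)$ by \cite[Corollary 18]{AF}, and one can take $f=d(o,\cdot)^2$.

Conversely, let $o$ be the minimizer and assume $f(o)=0$. Since $f$ has a positive minimum on the sphere of radius $1$ about $o$, it grows at least linearly. So the sets $C_\alpha=\{f\leq\alpha\}$ are compact. Each of them contains every geodesic segment whose endpoints it contains. Let $\alpha\geq0$ be the supremum of the levels for which $K\leq0$ on $\{f<\alpha\}$, and suppose that $\alpha<\infty$.

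Every geodesic segment with endpoints in $C_\alpha$ is admissible. Indeed, it is constant if $\alpha=0$, and otherwise $C_\alpha$ is the closure of $\{f<\alpha\}$. By Lemma \ref{jacobi}, $(\pi,\exp)$ is a local diffeomorphism at every vector lying over $C_\alpha\times C_\alpha$. Given $q,x\in C_\alpha$, join $(q,x)$ to $(o,o)$ by a pair of geodesics. This path can be lifted from any vector over $(q,x)$, because the first variation formula bounds the rate of change of the length of the lifted vector. The only vector over $(o,o)$ is zero, since a geodesic loop at $o$ lies in $C_0=\{o\}$. So there is exactly one geodesic from $q$ to $x$, and it has no conjugate points.

It follows that $d^2$ is smooth near $C_\alpha\times C_\alpha$ and, by Lemma \ref{jacobi}(3), strictly convex there in each variable. By compactness the same is true near $C_\beta\times C_\beta$ for some $\beta>\alpha$.

Let $f(q)<\beta'<\beta$, and take $\varepsilon>0$ with $\varepsilon d(q,\cdot)^2<\beta-\beta'$ on $C_\beta$. Define
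$$
g=\max\{\varepsilon d(q,\cdot)^2,\ f-\beta'\}\ \text{ on }C_\beta,\qquad g=f-\beta'\ \text{ on }M\setminus C_\beta .
$$
The formulas agree near $\{f=\beta\}$, so $g$ is convex on $M$. Near $q$ we have $g=\varepsilon d(q,\cdot)^2$. For $v\in T_qM$ and small $s>0$, Proposition \ref{necessary} shows that $\nabla g(\gamma_v(s))=2\varepsilon s\gamma_v'(s)$ is admissible. Dividing by $2\varepsilon s$ and letting $s\to0$, we see that $v$ is admissible. Thus $K\leq0$ on $\{f<\beta\}$, a contradiction.

Hence $K\leq0$ on $M$. Finally, $M$ is simply connected because it has no nonconstant geodesic loop at $o$.
\end{proof}

\begin{thm}\label{rigid}
Let $M$ carry a strictly convex function.
\begin{enumerate}
\item If $M$ has property $(C_0)$ and $\dim M=2$, then $K\leq0$.
\item If $M$ has property $(C_0)$ and nonnegative Ricci curvature, then $M$ is flat.
\item If $M$ has property $(C)$ and is a normal Riemannian cover of a manifold of finite volume, then $M$ is a Cartan-Hadamard manifold.
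\end{enumerate}
\end{thm}

\begin{proof}
(1) The gradient of a strictly convex function vanishes at no more than one point, and it is admissible by Corollary \ref{pointwise}.

(2) For $\xi$ in the nonempty open set $G\cap T_pM$, the form $\kappa(\xi,\cdot)$ is nonpositive and has nonnegative trace, so it is zero. Since $\kappa$ is a polynomial, it vanishes identically.

(3) The unit vectors of $G$ descend to an open subset of the unit tangent bundle of the quotient. By the Poincar\'e recurrence theorem, the vectors that are recurrent in the quotient, in both time directions, are dense in it. The orbit of such a vector meets $G$ at arbitrarily large negative times. By Lemma \ref{flow}, its geodesic is minimizing and admissible on all of $\R$. These are closed conditions, so they hold for every vector of $G$.

Take a recurrent unit vector $\xi=\nabla g(p)$, with $g$ strictly convex. There are $\theta\in(0,\pi/2)$ and $t_k\to\infty$ such that $G$ contains every nonzero vector at $q_k=\gamma_\xi(t_k)$ that makes an angle less than $\theta$ with $\gamma_\xi'(t_k)$. Let $\Omega_k\subset T_{q_k}M$ be the opposite open cone. Its rays give admissible geodesics without cut points. By Lemma \ref{jacobi}(1), $\exp_{q_k}$ maps $\Omega_k$ diffeomorphically onto its image without decreasing lengths, and $\Hess d(q_k,\cdot)\geq0$ on that image.

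The cone $\Omega_k$ contains the ball of radius $t_k\sin\theta$ about $-t_k\gamma_\xi'(t_k)$. Lifting paths from $p$, we see that its image contains $B(p,t_k\sin\theta)$. These balls exhaust $M$. Therefore the Busemann function $h=\lim_k(d(q_k,\cdot)-t_k)$ is convex on $M$, and $-\xi\in\partial h(p)$. Then $p$ is the only minimizer of the convex function $g+h$, and Theorem \ref{minimizer} applies.
\end{proof}

\section{Which warped products satisfy the criterion?}

By Theorems \ref{minimizer} and \ref{rigid}, a counterexample to the conjecture that carries strictly convex functions has dimension $n\geq3$, and none of those functions attains its infimum. We therefore let the manifold narrow down along one end.

In this section $w:\R\to(1,\infty)$ is smooth, with $w'>0$ and $\inf w=1$. The manifold $N$ is complete of dimension $n-1\geq2$, and $M=\R\times_wN$ denotes $\R\times N$ with the complete metric $dt^2+w(t)^2g_N$. We write $\xi=\xi_0\partial_t+\xi^\perp$, where $\xi^\perp$ is \emph{horizontal}, that is, tangent to $N$. Norms are taken in $M$ unless otherwise indicated.

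We use the standard formulas for warped products \cite{BO}. The function $t$ is convex. The function $\phi=\int_0^tw$ has Hessian $w'\langle\cdot,\cdot\rangle$, so it is strictly convex. For horizontal $v$,
\begin{equation}\label{curv}
\kappa(\xi,v)=-\frac{w''}{w}\,\xi_0^2|v|^2+\frac{K_N-w'^2}{w^2}\,|\xi^\perp\wedge v|^2,
\end{equation}
where $K_N$ is evaluated on the plane of $\xi^\perp$ and $v$. If $\xi_0\neq0$, every plane containing $\xi$ is spanned by $\xi$ and a horizontal vector. Hence, when $K_N\leq1$, such a $\xi$ is admissible provided that
\begin{equation}\label{adm}
\max\{1-w'^2,0\}\,|\xi^\perp|^2\leq ww''\xi_0^2 .
\end{equation}

A unit speed geodesic of $M$ has the form $(t(s),\beta(\sigma(s)))$, where $\beta$ is a unit speed geodesic of $N$ and
\begin{equation}\label{geo}
w^2\dot\sigma=c,\qquad\dot t^2=1-c^2/w^2,\qquad\ddot t=ww'\dot\sigma^2
\end{equation}
for a constant $c\geq0$. We draw two consequences. First,
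\begin{equation}\label{mono}
\begin{gathered}
\text{if }\xi_0\geq0,\text{ then along }\gamma=\gamma_\xi|_{[0,\infty)}\text{ the functions }t\text{ and }\dot t\text{ do not decrease,}\\
\text{and }|\gamma'^\perp|\text{ does not increase.}
\end{gathered}
\end{equation}
Second, fix $t_0$ and let $1<c<w(t_0)$. A geodesic with constant $c$ that starts downwards from the level $t_0$ turns at the level $t_c=w^{-1}(c)$. It comes back to the level $t_0$ after $\sigma$ has increased by
$$
\Lambda(c)=2L_c(t_0),\qquad\text{where}\quad L_c(t)=\int_{t_c}^t\frac{c}{w\sqrt{w^2-c^2}} .
$$
We call this segment an \emph{arch} over $\beta|_{[0,\Lambda(c)]}$. Its length is at least $\Lambda(c)$. The function $\Lambda$ is continuous and tends to $0$ as $c\to w(t_0)$. It tends to $\infty$ as $c\to1$, since $\Lambda(c)\geq2(t_0-t_c)/w(t_0)^2$. So there is an arch over every geodesic segment of $N$. An arch over a loop is a loop.

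\begin{lem}\label{cone}
Assume either that $N$ is the unit sphere and $f\in\mathcal C(M)$, or that $N$ has finite volume and $f:M\to\R$ is convex. Then every $\xi\in\partial f$ satisfies
\begin{equation}\label{coneineq}
|\xi^\perp|\leq\sqrt{w^2-1}\;\xi_0 .
\end{equation}
\end{lem}

\begin{proof}
Let $\xi\in\partial f(p)$ with $p=(t_0,x)$, and let $e$ be a horizontal unit vector at $p$. We choose unit speed geodesics $\beta_k$ of $N$ and numbers $\Lambda_k\to\infty$ with $\beta_k'(0)\to w(t_0)e$ and $\beta_k(\Lambda_k)\to x$. On the sphere we take one fixed great circle and $\Lambda_k=2\pi k$. When $N$ has finite volume we use the density of recurrent vectors.

Let $\gamma_k$ be an arch over $\beta_k|_{[0,\Lambda_k]}$ starting at the level $t_0$. Its constant $c_k$ tends to $1$, so
$$
\gamma_k'(0)\to v=-\sqrt{1-w^{-2}}\;\partial_t+w^{-1}e,\qquad w=w(t_0).
$$
The values of $f$ at both endpoints of $\gamma_k$ tend to $f(p)$. Indeed, in the first case the endpoints equal $p$, and in the second $f$ is continuous. By convexity and lower semicontinuity,
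$$
f(\exp_pv)\leq\liminf_k f(\gamma_k(1))\leq f(p).
$$
Hence $\langle\xi,v\rangle\leq0$, that is, $\langle\xi^\perp,e\rangle\leq\sqrt{w^2-1}\,\xi_0$. Now maximize over $e$.
\end{proof}

\begin{thm}\label{warped}
Let $n\geq3$, and let $w$ be as above. The following are equivalent.
\begin{enumerate}
\item $ww''\geq(w^2-1)\max\{1-w'^2,0\}$ on $\R$.
\item $\R\times_wN$ has property $(C)$ for every complete $(n-1)$-dimensional $N$ of finite volume with $K_N\leq1$.
\item $\R\times_wN$ has property $(C_0)$ for every ellipsoid $N\subset\R^n$ with $K_N\leq1$.
\end{enumerate}
If they hold and $N$ is as in $(2)$, the conclusions of Theorem \ref{sufficient} hold for every convex $f:M\to\R$. If moreover $N$ is the unit sphere, they hold for every $f\in\mathcal C(M)$.
\end{thm}

\begin{proof}
Assume (1), and let $\xi$ be a nonzero subgradient as in Lemma \ref{cone}. Then $\xi_0>0$. By \eqref{mono}, all the vectors $\gamma_\xi'(s)$, $s\geq0$, satisfy \eqref{coneineq}. By (1) they satisfy \eqref{adm}, so Theorem \ref{sufficient} applies. This proves (2) and the last two assertions. Clearly (2) implies (3).

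Assume (3). Corollary \ref{pointwise}, applied to $\nabla\phi=w\partial_t$, gives $w''\geq0$. So the surface $S=\R\times_w\R$, with coordinates $(t,\sigma)$, is a Cartan-Hadamard manifold. Fix $t_0$ and $c\in(1,w(t_0))$, and put $L=L_c(t_0)$. We will construct a convex function with a subgradient that approaches the boundary of the cone \eqref{coneineq} as $c\to1$.

For $s\in\R$, the curve $|\sigma-s|=L_c(t)$, $t\geq t_c$, is a complete geodesic of $S$. Let $P_s$ be the closed half-plane that it bounds and that contains $\{t\leq t_c\}$. The set
$$
D=\bigcap_{s\geq L}P_s=\{t\leq t_c\}\cup\{t>t_c,\ \sigma\leq L-L_c(t)\}
$$
is closed and convex, so $F=d_S(\cdot,D)$ is convex. It has the following properties.
\begin{itemize}
\item[(a)] $F$ is nondecreasing in $\sigma$, because translations to the left are isometries that map $D$ into itself. It is nondecreasing in $t$, because it is convex along the geodesics $\sigma=\text{const}$ and vanishes for $t\leq t_c$.
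\item[(b)] $F(t,\sigma)=\max\{t-t_c,0\}$ for $\sigma\geq L$. Indeed, for $t>t_c$ the point $(t_c,\sigma)\in D$ is the point of $P_\sigma\supset D$ nearest to $(t,\sigma)$.
\item[(c)] The outer unit normal of $P_L$ at $(t_0,0)$ is a subgradient of $F$. Its components in the frame $\partial_t,\partial_\sigma/w$ are $\nu_0=c/w(t_0)$ and $\nu_1=\sqrt{1-\nu_0^2}$.
\end{itemize}

Take $a>\max\{L,1\}$, and let $N$ be the ellipsoid of revolution with semiaxes $a,\sqrt a,\dots,\sqrt a$. Its principal curvatures lie in $(0,1]$, and they all equal $1$ at an end $x_0$ of the long axis. The function $\rho=d_N(x_0,\cdot)$ is smooth with $\Hess\rho\geq0$ on $\{0<\rho<a\}$, since the radius of the parallels increases there. We claim that
$$
f(t,x)=F(t,\rho(x))
$$
is convex on $M$.

On $\{\rho>L\}$ this follows from (b). Let $(t(s),x(s))$ be a geodesic segment in $\{0<\rho<a\}$. By the geodesic equations, the curve $\zeta(s)=(t(s),\rho(x(s)))$ in $S$ has covariant acceleration
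$$
\zeta''=ww'\big(|\dot x|_N^2-\dot\rho^2\big)\partial_t+\Hess\rho(\dot x,\dot x)\,\partial_\sigma .
$$
Both coefficients are nonnegative. By (a), $\langle\eta,\zeta''(s)\rangle\geq0$ for $\eta\in\partial F(\zeta(s))$. Therefore
$$
F(\zeta(s+\tau))\geq F(\zeta(s))+\tau\langle\eta,\zeta'(s)\rangle-o(\tau^2),
$$
and $F\circ\zeta$ is convex by \eqref{test}. Since $\dim N\geq2$, every geodesic segment in $\{\rho<a\}$ is a limit of segments that avoid $\{\rho=0\}$. As $f$ is continuous, the claim follows.

At $p=(t_0,x_0)$ we have $f(p)=0$, and (c) gives $f(\exp_pv)\geq\nu_0v_0+\nu_1|v^\perp|-o(|v|)$. So $\xi=\nu_0\partial_t+\nu_1e\in\partial f(p)$ for every horizontal unit vector $e$. This vector is admissible by Corollary \ref{pointwise}. Taking $v\perp e$ in \eqref{curv}, we get
$$
ww''\geq\Big(\frac{w^2}{c^2}-1\Big)(1-w'^2)\quad\text{at }t_0 .
$$
Letting $c\to1$ and recalling that $w''\geq0$, we obtain (1).
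\end{proof}

\begin{rem}
Condition (1) makes $(1-w'^2)w^{-2}e^{w^2-1}$ nonincreasing, and the limit of this function at $-\infty$ is at most $1$. By \eqref{curv}, all the manifolds in (2) therefore satisfy $K\leq e^{1-w^2}$. Our main example attains this bound at every point.
\end{rem}

\section{Examples and applications}

\begin{cor}\label{main}
Let $n\geq3$, and let $M=(1,\infty)\times S^{n-1}$ have the metric \eqref{metric}.
\begin{enumerate}
\item $M$ is complete and real analytic, satisfies $-1/e\leq K<1$, and carries a strictly convex function.
\item Every plane tangent to a sphere $r=\mathrm{const}$ has curvature $e^{1-r^2}>0$. In particular $d$ is not convex near any point of the diagonal.
\item For every $f\in\mathcal C(M)$ and every $\lambda>0$, the function $f_\lambda$ is convex and $C^1$, with locally Lipschitz gradient. The minimizer for $f_\lambda(x)$ is unique and is a $1$-Lipschitz function of $x$.
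\end{enumerate}
\end{cor}

\begin{proof}
For $r>1$ the function $(1-r^2e^{1-r^2})^{1/2}$ takes values in $(0,1)$, and it is asymptotic to $\sqrt2\,(r-1)$ as $r\to1$. So the solution of
\begin{equation}\label{ode}
w'=\big(1-w^2e^{1-w^2}\big)^{1/2},\qquad w(0)=2,
\end{equation}
is an increasing diffeomorphism from $\R$ onto $(1,\infty)$. The substitution $r=w(t)$ identifies $M$ with $\R\times_wS^{n-1}$. From \eqref{ode} we compute
$$
\frac{1-w'^2}{w^2}=e^{1-w^2},\qquad\frac{w''}{w}=(w^2-1)e^{1-w^2}.
$$
Now (1) and (2) follow from \eqref{curv} and Remark \ref{diagonal}. Condition (1) of Theorem \ref{warped} holds with equality, which gives (3).
\end{proof}

The other features of the method do not depend on curvature. It preserves order, infima, minimizers and symmetries, and $f_\lambda\to f$ uniformly on compact sets when $f$ is real-valued and convex \cite[Propositions 2 and 3]{AF}. The applications to convex sets in \cite[Corollaries 19 and 21]{AF} also carry over. Recall that a set is \emph{totally convex} if it contains every geodesic segment whose endpoints it contains.

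\begin{cor}
Let $M$ be as in Corollary \ref{main}, and let $C\subset M$ be nonempty, closed and totally convex. Then $d(\cdot,C)^2$ is convex and $C^1$, and the nearest point projection onto $C$ is single-valued and $1$-Lipschitz. For each $\varepsilon>0$ the set $\{d(\cdot,C)\leq\varepsilon\}$ is totally convex and has $C^1$ boundary.
\end{cor}

\begin{proof}
The function equal to $0$ on $C$ and to $+\infty$ elsewhere belongs to $\mathcal C(M)$. Apply Corollary \ref{main} to it with $\lambda=1/2$. The last assertion holds because the critical points of a convex $C^1$ function are minimizers.
\end{proof}

This does not conflict with the local results quoted in the introduction. Every point of $M$ is the base of geodesic loops in many directions, so small balls and short segments are not totally convex.

The next example shows that no topology is needed for the conjecture to fail.

\begin{ex}
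For every $n\geq3$ there is a complete real analytic metric of bounded curvature on $\R^n$ that has property $(C)$, a strictly convex function, and some positive curvature.

Let $N=\R^2$ have the metric $5(d\rho^2+j(\rho)^2d\theta^2)$ in polar coordinates, where $j(\rho)=\sinh\rho/\cosh^2\rho$. It is complete and has finite area. Its curvature $(6\cosh^{-2}\rho-1)/5$ lies in $(-1/5,1]$ and equals $1$ at the origin. With $w$ as in \eqref{ode}, Theorem \ref{warped} applies to $M=\R\times_wN$, which is diffeomorphic to $\R^3$. The horizontal planes along the axis $\rho=0$ have curvature $e^{1-w^2}>0$.

For $n>3$ take the product $M\times\R^{n-3}$, on which $\phi+|z|^2$ is strictly convex. The first component of a subgradient of $f$ at $(p,z)$ is a subgradient of $f(\cdot,z)$ at $p$. Since the second factor is flat, the hypothesis of Theorem \ref{sufficient} passes from $M$ to the product.

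Here the restriction to real-valued functions is essential. A point $p$ of the axis is the base of no geodesic loop, so its indicator function belongs to $\mathcal C(M)$. But $d(p,\cdot)^2$ is not convex, by Theorem \ref{minimizer}.
\end{ex}

Finally, the Ricci curvature in Theorem \ref{rigid}(2) cannot be replaced by the scalar curvature.

\begin{ex}
For every $n\geq4$ there is a complete $n$-manifold of positive scalar curvature, with a strictly convex function, on which the conclusions of Theorem \ref{sufficient} hold for all $f\in\mathcal C(M)$.

By taking products as above, we may assume $n=4$. Let $N$ be the quotient of the unit quaternions $S^3$ by left multiplication by the binary icosahedral group. This group contains the twelve elements $\cos\frac\pi5+u\sin\frac\pi5$, where $u$ runs over the vertices of a regular icosahedron. So each point of $N$ is the base of twelve geodesic loops of length $\pi/5$ whose initial unit vectors form a regular icosahedron. These vectors come in opposite pairs and satisfy $\sum_u\langle e,u\rangle^2=4|e|^2$. Hence for each vector $e$ one of them has $\langle e,u\rangle\geq|e|/\sqrt3$.

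Let $M=\R\times_wN$, where $w'=(w-1)/\sqrt{1+w^2}$ and $w(0)=2$. Then $w$ increases from $1$ to $\infty$, we have $0<w'<1$, and
$$
\frac{1-w'^2}{w^2}=\frac{2}{w(1+w^2)},\qquad\frac{w''}{w}=\frac{w^2-1}{w(1+w^2)^2}>0 .
$$
By \eqref{curv} the scalar curvature is six times the difference of these quantities, namely
$$
\frac{6(w^2+3)}{w(1+w^2)^2}>0 .
$$

Let $f\in\mathcal C(M)$ and $\xi\in\partial f(p)$, with $p=(t_0,x)$. An arch over one of the twelve loops at $x$ is a geodesic loop at $p$. So its initial vector $v=-\sin\theta\,\partial_t+\cos\theta\,u$, with $u$ normalized in $M$, satisfies $\langle\xi,v\rangle\leq0$. By \eqref{geo}, the angle between the descending half of the arch and the horizontal decreases at the rate $w'$ with respect to $\sigma$. It reaches $0$ when $\sigma=\pi/10$. Since $w''>0$, we get $\theta\leq w'(t_0)\pi/10$, and so
$$
\tan\theta\leq w'(t_0)\tan\frac\pi{10}<\frac{w'(t_0)}3 .
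$$
Choosing $u$ with $\langle\xi^\perp,u\rangle\geq|\xi^\perp|/\sqrt3$, we conclude that $\xi_0\geq0$ and
$$
|\xi^\perp|\leq w'\xi_0/\sqrt3 .
$$
By \eqref{mono} this inequality persists along $\gamma_\xi|_{[0,\infty)}$. It implies \eqref{adm}, because
$$
\frac{w'^2}{3}=\frac{(w-1)^2}{3(1+w^2)}\leq\frac{w^2-1}{2(1+w^2)}=\frac{ww''}{1-w'^2}.
$$
Thus Theorem \ref{sufficient} applies to $f$. We do not know whether there is such an example in dimension three.
\end{ex}

\end{document}
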